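# A Square-Root Law for the Virtual Queues of Combinatorial Sleeping Semi-bandits with Long-Term Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the combinatorial sleeping semi-bandit problem with long-term fairness constraints (CSMAB-F), virtual queues add $\frac{N}{2\eta}$ to the known bounds on the time-averaged regret. Here $N$ is the number of arms, at most $m$ are pulled per round, and $\eta$ weighs reward against fairness. The algorithm TSCSF-B of Huang et al. replaces the usual reflected queue by the positive part of the cumulative deficit, in order to avoid rounding errors. We show that this change is worth a factor of about $\sqrt m$.

Suppose that arms sleep independently. For almost every feasible vector of quotas, the long-run regret of TSCSF-B is at most $\sqrt{m/2\pi}$ for every $\eta$, and this constant is asymptotically sharp. If every quota is at most a fixed fraction of the arm's availability, the worst case is $\sqrt m/(1+\eta)$ up to a factor $O(\sqrt{\ln(e+\eta)})$. For the reflected queue it is $\Theta(m/(1+\eta))$. Rational quotas can synchronize the queues and destroy the gain. One random offset per arm restores it for all quotas, with a finite-time bound.

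## 1 Introduction

This paper concerns CSMAB-F [Li et al., 2019]. In each round an agent sees which arms are awake, pulls at most $m$ of them, and observes their rewards. Arm $i$ must be pulled in a fraction $k_i$ of the rounds, which we call its *quota*. A platform that promises each part-time worker a share of its tasks is a typical example.

The standard method keeps a virtual queue $Q_i$ for each arm and adds $Q_i/\eta$ to the arm's estimated reward. The algorithm LFG [Li et al., 2019] combines upper confidence bounds with a *reflected* queue, which is truncated at zero after every round. TSCSF-B [Huang et al., 2020] combines Thompson sampling (TS) with a *cumulative* queue, which is the positive part of the total deficit so far. Its authors mention the change in passing, as a remedy for accumulated rounding errors, and obtain the same term $\frac{N}{2\eta}$ as for LFG.

This term is the only part of the bound that does not vanish with the horizon. Raising $\eta$ reduces it but delays fairness. We therefore ask whether the choice of queue affects the order of this term. Our contributions are the following.

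- We bound the long-run regret of TSCSF-B by $\sqrt{m/2\pi}$ for all $\eta>0$, when arms sleep independently and the quotas are generic. For $\eta\le N/(2m)$, the earlier bound is no better than the trivial bound $m$.
- When the quotas also have slack, we replace $\frac{N}{2\eta}$ by $O(\sqrt{m\ln(e+\eta)}/\eta)$. With random initial offsets (*dithering*), both bounds hold at every horizon and the quotas need not be generic.
- We prove lower bounds showing that $\sqrt m$ is the correct order. The gain can disappear with the reflected queue, with rational quotas, or with correlated availability.

The table gives the worst-case long-run regret for $m\ge2$, over instances in which each quota is at most half the arm's availability. The tilde hides only a factor $\sqrt{\ln(e+\eta)}$.

| Queue | Availability | Quotas | Long-run regret |
|---|---|---|---|
| cumulative | independent | generic, or dithered | $\widetilde\Theta(\sqrt m/(1+\eta))$ |
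| reflected | independent | generic | $\Theta(m/(1+\eta))$ |
| cumulative | independent | arbitrary, not dithered | $\Theta(m/(1+\eta))$ |
| cumulative | arbitrary | generic, or dithered | $\Theta(m/(1+\eta))$ |

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the algorithm. Section 5 gives the upper bounds, Section 6 the lower bounds, and Section 7 concludes. Complete proofs are in the Appendix.

## 2 Related Works

The term $\frac N{2\eta}$ comes from the drift-plus-penalty method [Neely, 2010], which charges the second moment of every queue increment. Counting these moments more carefully gives $O(m/\eta)$. Later work on fair combinatorial bandits, such as [Wu et al., 2025], still uses a quadratic drift. We know of no earlier worst-case bound of smaller order than $m/\eta$ for these rules.

Other works improve different aspects of the problem. Liu et al. [2021] obtain vanishing regret and eventually zero violation, using growing weights and tightened constraints. Patil et al. [2019] enforce quotas in every round when one arm is pulled and no arm sleeps. Huang et al. [2026] prove worst-case bounds for Gaussian TS in sleeping semi-bandits without quotas. Our subject is the loss caused by the queues at a fixed $\eta$. For the learning error we adapt the argument of Agrawal and Goyal [2013], and we claim no novelty for that part.

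Several of our ingredients have precedents. Cumulative debts were used in wireless scheduling by Hou et al. [2009]. Comparing a coupled system with independent single-arm systems is standard for restless bandits [Whittle, 1988], and Hong et al. [2023] obtain a square-root optimality gap by simulating such systems with a known model. Our single-arm systems appear only in the analysis, and the algorithm does not know the availabilities. The constant $1/\sqrt{2\pi}$ comes from the correlation gap of the uniform matroid [Yan, 2011]. The one-sided potential in Lemma 3 is familiar from order-preserving dynamics [Crandall and Tartar, 1980].

## 3 Problem Formulation

The arms are $\mathcal N=\{1,\dots,N\}$. For a vector $x$ and a set $S$, write $x(S)=\sum_{i\in S}x_i$.

The availability sets $Z(t)\subseteq\mathcal N$ are i.i.d. over rounds $t=0,1,\dots$. Let $Z_i(t)=\mathbf 1[i\in Z(t)]$ and $p_i=\mathbb E Z_i(t)$. Availability is *independent* if the $Z_i(t)$ are also independent across arms. Arm $i$ has independent Bernoulli rewards with unknown mean $u_i$, and a known weight $w_i$, normalized to lie in $[0,1]$.

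The agent pulls a set $A(t)\subseteq Z(t)$ with $|A(t)|\le m$. Let $d_i(t)=\mathbf 1[i\in A(t)]$ and $h_i(t)=\sum_{s<t}d_i(s)$. We abbreviate $\frac1T\sum_{t<T}\mathbb E[\,\cdot\,]$ to $\mathbb E_T[\,\cdot\,]$.

The quota vector $\mathbf k$ is *feasible* if some stationary randomized policy pulls each arm $i$ at rate at least $k_i$. We assume feasibility throughout. Let $x^*$ be the rate vector of such a policy with the largest expected reward. Then
$$k_i\le x_i^*\le p_i,\qquad x^*(S)\le f(S):=\mathbb E\min\{m,|Z(t)\cap S|\}.\tag{1}$$
The time-averaged regret is
$$\mathcal R(T)=\sum_i w_iu_i\,\big(x_i^*-\mathbb E_T\,d_i\big),$$
and the *long-run regret* is $\limsup_{T}\mathcal R(T)$.

The quotas have *slack* $\sigma\in(0,1)$ if $k_i\le(1-\sigma)p_i$ for all $i$. This is weaker than feasibility of $\mathbf k/(1-\sigma)$.

## 4 TSCSF-B and Its Queues

In each round the algorithm draws $\theta_i(t)$ from the posterior of $u_i$ under the uniform prior, independently for each awake arm. It pulls the $\min\{m,|Z(t)|\}$ awake arms with the largest scores
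$$w_i\theta_i(t)+Q_i(t)/\eta,$$
breaking ties in a fixed order. The *cumulative queue* with offset $U_i\in[0,1)$ is
$$Q_i(t)=D_i(t)^+,\qquad D_i(t)=tk_i-h_i(t)-U_i.\tag{2}$$
The *reflected queue* of LFG is
$$Q_i(0)=0,\qquad Q_i(t+1)=\big(Q_i(t)+k_i-d_i(t)\big)^+.\tag{3}$$
TSCSF-B uses (2) with $U=0$. Our upper bounds cover two cases of (2).

- **Generic case.** $U=0$, and the number $1$ together with the nonzero quotas is linearly independent over $\mathbb Q$. This is the unmodified algorithm, for Lebesgue-almost every $\mathbf k$.
- **Dithered case.** The $U_i$ are drawn once, independently and uniformly. The quotas are arbitrary.

The useful property of (2) is that $D_i(t)\equiv tk_i-U_i\pmod 1$, whatever the algorithm does. Each arm thus carries a phase that the other arms cannot disturb. In both cases these phases behave like independent uniform variables. Rule (3) resets the phase whenever the queue empties.

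## 5 Results and Proofs

### 5.1 Fairness Satisfaction

We first record that the standard fairness guarantee is unaffected by the choice of queue or offsets.

**Theorem 1.** *For either queue, any offsets and any $\eta>0$,*
$$\mathbb E\,h_i(T)\ge Tk_i-1-\sqrt{2m(1+\eta)T}.$$

*Proof.* Both queues satisfy $Q_i(t+1)^2\le Q_i(t)^2+2Q_i(t)(k_i-d_i)+(k_i-d_i)^2$. Also $\sum_i(k_i-d_i)^2\le 2m$. Comparing scores with those of the optimal policy's action gives
$$\mathbb E\sum_iQ_id_i\ge\mathbb E\sum_iQ_ix^*_i-\eta m.$$
Since $x^*\ge\mathbf k$, summing over rounds gives $\mathbb E\sum_iQ_i(T)^2\le2m(1+\eta)T$. Finally, $Tk_i-h_i(T)\le Q_i(T)+1$. ∎

### 5.2 Regret Bounds

Below, $C$ denotes an absolute constant.

**Theorem 2.** *Let availability be independent and $\eta>0$. In the dithered case, for all $T\ge2$,*
$$\mathcal R(T)\le\sqrt{\frac m{2\pi}}+C\sqrt{\frac{mN\ln T}{T}}.$$
*In the generic case, the long-run regret is at most $\sqrt{m/2\pi}$.*

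*Proof Sketch.* We write the regret as an integral over score levels. At each level we compare every arm with a *shadow* copy that ignores the capacity $m$ and is pulled whenever it is awake and above that level. On every sample path, the pulls lost by arms whose mean reward is above the level are bounded by the shadows' demand in excess of $m$, plus learning errors. The phases make this demand a sum of independent Bernoulli variables. See Appendix A.2.

**Theorem 3.** *Suppose in addition that the quotas have slack $\sigma$. In the dithered case, for all $T\ge2$,*
$$\mathcal R(T)\le\frac{60\sqrt{m\ln(e+\eta)}}{\sigma\eta}+C\sqrt{\frac{mN\ln T}{T}}.$$
*In the generic case, the long-run regret is at most the first term.*

*Proof Sketch.* We set aside a *buffer* of arms with total quota about $\sqrt{m\ln(e+\eta)}/\sigma$. It absorbs the fluctuations of the shadows' demand, so the usual drift cost is paid only on a total quota of that order. A correlation between the buffer's scores and those fluctuations remains. We form the buffer from small quotas, whose scores move slowly, and bound the correlation by summation by parts. See Appendix A.3.

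**Remark 1.** The first terms of both bounds are independent of $N$, and no gap between the means is assumed. In the generic case we give no rate of convergence, since our argument relies on the equidistribution of $t\mathbf k$ modulo $1$.

**Corollary 1.** *Under the assumptions of Theorem 3, the dithered algorithm with $\eta=\sqrt{T/N}$ has regret $O(\sigma^{-1}\sqrt{mN\ln T/T})$.*

**Remark 2.** Huang et al. [2020] take $\eta\ge\sqrt{NT/(m\ln T)}$ to obtain this rate. Up to logarithms, our value of $\eta$ is smaller by a factor $N/\sqrt m$.

## 6 Tightness of the Upper Bounds

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every $m\ge2$ and $\eta>0$, each of (a)–(d) holds on some instance with $N\le4m$ and slack $1/2$.*

*(a) Availability is independent, the quotas are generic, and queue (2), dithered or not, has $\liminf\mathcal R(T)\ge c_0\sqrt m/(1+\eta)$.*

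*(b) No arm sleeps, the quotas are generic, and queue (3) has $\liminf\mathcal R(T)\ge c_0m/(1+\eta)$. On the same instance, queue (2) has $\limsup\mathcal R(T)\le0$.*

*(c) No arm sleeps, the quotas are rational, and queue (2) with $U=0$ has $\liminf\mathcal R(T)\ge c_0m/(1+\eta)$.*

*(d) Availability is correlated, the quotas are generic, and queue (2), dithered or not, has $\liminf\mathcal R(T)\ge c_0m/(1+\eta)$.*

*Moreover, in each case of Theorem 2, the supremum of the long-run regret over instances and $\eta$ is $(1-o(1))\sqrt{m/2\pi}$ as $m\to\infty$.*

*Proof Sketch.* In (a) and (d), runs of crowded rounds force arms of low reward to displace better ones. In (b), the reflected queue forgets the unused part of each pull and serves an arm at twice its quota or more. In (c), all debts fall due in the same round. See Appendix A.4.

**Remark 3.** These proofs use the estimates only through Theorem 1 and the fact that the learning error vanishes. They apply equally when the means are known, so the separation in (b) is caused by the queue alone.

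## 7 Conclusion

The cumulative queue of TSCSF-B reduces the dependence of the long-run regret on $m$ from linear to square-root, provided that arms sleep independently and their phases are not synchronized. Equal or round-number quotas are natural in applications, and for them dithering is needed to guarantee the gain. We do not know whether the factor $\sqrt{\ln(e+\eta)}$ or the slack condition can be removed from Theorem 3.

## A Appendix

### A.1 Notations and Facts

**Levels.** Call $a_i=\eta w_iu_i\in[0,\eta]$ the *value* of arm $i$, and put $Y_i(t)=a_i+Q_i(t)$. For $c\ge0$ define
$$H_c=\{i:a_i>c\},\qquad L_c=\mathcal N\setminus H_c,\qquad S_c(t)=\{i:Y_i(t)>c\}\supseteq H_c.$$
With $\Gamma_c=x^*(H_c)-\mathbb E_T\,d(H_c)$, we have
$$\eta\,\mathcal R(T)=\int_0^\eta\Gamma_c\,dc.\tag{4}$$

Let $\varepsilon_c(t)=\min\{m,|Z(t)\cap S_c(t)|\}-|A(t)\cap S_c(t)|\ge0$. The *learning error* $\mathcal E(T)$ is defined by
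$$\eta\,\mathcal E(T)=\mathbb E_T\int_0^\infty\varepsilon_c\,dc=\mathbb E_T\Big[\max_{A\subseteq Z(t),\,|A|\le m}Y(A)-Y(A(t))\Big].\tag{5}$$

Let $\nu_i^c(t)$ be the indicator that exactly one of $Y_i(t)$ and $Y_i(t+1)$ exceeds $c$. As a function of $c$, it is the indicator of an interval of length at most $1$.

**Shadows.** Extend the i.i.d. sequence $Z(t)$ to negative times. For an arm with $k_i<p_i$ define
$$V_i(t)=k_i+\sup_{n\ge0}\sum_{s=t-n}^{t-1}(k_i-Z_i(s)),\qquad b_i(t)=a_i+tk_i-U_i.$$
This is Loynes's stationary workload, and it satisfies $V_i(t+1)=k_i+(V_i(t)-Z_i(t))^+$. Put
$$g_i^c(t)=\lceil b_i(t)-V_i(t)-c\rceil,\qquad n_i^c(t)=\lceil b_i(t)-c\rceil,\qquad s_i^c(t)=\mathbf 1[g_i^c(t)<n_i^c(t)].$$
If $k_i=p_i$, put $s_i^c(t)=1$ instead. The *shadow pull* is $\tilde d_i^c(t)=Z_i(t)s_i^c(t)$. The pair $(S_c(t),s^c(t))$ is independent of $Z(t)$.

For $k_i<p_i$, the recursion for $V_i$ gives
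$$g_i^c(t+1)=\min\{g_i^c(t)+Z_i(t),\,n_i^c(t)\}=g_i^c(t)+\tilde d_i^c(t).\tag{6}$$
For $0<k_i<p_i$ let $J_i^c(t)=g_i^c(t)-b_i(t)+c+\mathbb EV_i-\frac12$. It has period $1$ in $c$, and
$$J_i^c(t+1)-J_i^c(t)=\tilde d_i^c(t)-k_i.\tag{7}$$

**Fact 1.** Let $\phi(\mu)=\min\{\mu,m\}-\mathbb E\min\{\mathrm{Poisson}(\mu),m\}$. If $G$ is a sum of independent Bernoulli variables with $\mathbb EG=\mu$, then
$$\mathbb E(G-m)^+-(\mu-m)^+=\min\{\mu,m\}-\mathbb E\min\{G,m\}\le\phi(\mu),$$
because $G$ is dominated by $\mathrm{Poisson}(\mu)$ in the convex order. The function $\phi$ increases on $[0,m]$ and decreases afterwards. Its maximum is $m^{m+1}e^{-m}/m!\le\sqrt{m/2\pi}$.

**Fact 2.** Put $K=6\sqrt{m\ln(e+\eta)}$ and $\xi=\sqrt m/(2\eta)$, and suppose $K\le m$. Let $G$ be Poisson, or a sum of independent $[0,1]$-valued variables, with mean at most $2m$. Then $X=\pm(G-\mathbb EG)$ satisfies $\mathbb E(X-K/2)^+\le\xi$.

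Indeed, $\mathbb Ee^{\lambda X}\le e^{2m\lambda^2}$ for $0<\lambda\le1$, and $y^+\le e^{\lambda y-1}/\lambda$. Taking $\lambda=K/(8m)$ gives the bound $\frac{8m}{eK}e^{-K^2/(32m)}\le\xi$.

**Fact 3** ([Agrawal and Goyal, 2013], Lemma 4 of the arXiv version). Let $0<\Delta<u\le1$ and $S\sim\mathrm{Bin}(n,u)$, and put
$$\pi_n=\Pr\big(\mathrm{Beta}(S+1,n-S+1)>u-\Delta\mid S\big).$$
Then $\mathbb E[1/\pi_n]-1$ is at most $3/\Delta$ for $n<8/\Delta$. For $n\ge8/\Delta$ it is
$$O\Big(e^{-\Delta^2n/2}+\frac1{(n+1)\Delta^2}+\frac1{e^{\Delta^2n/4}-1}\Big).$$
In particular, it is $O(1/((n+1)\Delta^2))$ for all $n\ge0$.

### A.2 Proof of Theorem 2

We use three lemmas, proved in Section A.5.

**Lemma 1.** *For either queue and $T\ge2$, $\mathcal E(T)\le C\sqrt{mN\ln T/T}$.*

**Lemma 2.** *For either queue, $\mathbb E_T\int_0^\infty\nu_i^c\,dc\le2k_i$. For $c\ge a_i$,*
$$\sum_{t<T}\mathbf 1[i\in S_c(t)]\,(k_i-d_i(t))\ge-\sum_{t<T}\nu_i^c(t).$$

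**Lemma 3.** *Consider queue (2).*

*(i) For $c\ge a_i$, on every sample path,*
$$\sum_{t<T}\mathbf 1[i\in S_c(t)]\,(\tilde d_i^c(t)-d_i(t))\ge0.$$

*(ii) In the dithered case, $\mathbb E\tilde d_i^c(t)=p_i\mathbb Es_i^c(t)=k_i$. If $0<k_i\le(1-\sigma)p_i$, then also $\mathbb EJ_i^c(t)=0$ and $\mathbb EJ_i^c(t)^2\le\sigma^{-2}$.*

*(iii) In the generic case, fix $c$. The average $\mathbb E_T$ of any function of $(s^c(t),Z(t))$ converges to its value in the dithered case. The same holds for $(\sum_{i\in F}J_i^c(t))^2$, for any set $F$ of arms with $0<k_i<p_i$.*

Fix $c$, and let
$$G_c(t)=|Z(t)\cap H_c|+\sum_{i\in L_c}\tilde d_i^c(t),\qquad\mu_c=p(H_c)+k(L_c).$$
By Lemma 3(i),
$$\sum_{t<T}\sum_{i\in H_c}(Z_i-d_i)\le\sum_{t<T}\Big[|Z\cap H_c|+\tilde d^c(S_c\cap L_c)-d(S_c)\Big].$$
The first two terms in the bracket add up to at most $\min\{G_c,|Z\cap S_c|\}$. Hence the bracket is at most $(G_c-m)^++\varepsilon_c$.

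By (1), $x^*(H_c)\le\min\{p(H_c),m-k(L_c)\}=p(H_c)-(\mu_c-m)^+$. Therefore
$$\Gamma_c\le\mathbb E_T(G_c-m)^+-(\mu_c-m)^++\mathbb E_T\,\varepsilon_c.\tag{8}$$

Each shadow depends only on its own arm's offset and availability. In the dithered case, $G_c(t)$ is thus a sum of independent Bernoulli variables, with mean $\mu_c$ by Lemma 3(ii). Fact 1 gives $\Gamma_c\le\sqrt{m/2\pi}+\mathbb E_T\varepsilon_c$. Now apply (4), (5) and Lemma 1.

In the generic case, apply Lemma 3(iii) to (8) and use bounded convergence in $c$. ∎

### A.3 Proof of Theorem 3

Take $K$ and $\xi$ from Fact 2, and put $M=2K/\sigma$. We need one more lemma, also proved in Section A.5.

**Lemma 4.** *Let availability be independent, $K\le m$ and $z\ge0$. Suppose that $0\le r_i\le p_i$ for all $i$, that $r(\mathcal N)\le m+z$, and that $\sum_i\min\{r_i,p_i-r_i\}\ge K$. Then $r(S)\le f(S)+z+\xi$ for every $S\subseteq\mathcal N$.*

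We treat the dithered case first.

**Step 1: the drift bound.** By (1), $\mathbb E_T[x^*(S_c)-d(S_c)]\le\mathbb E_T\varepsilon_c$. Splitting $S_c$ into $H_c$ and $S_c\cap L_c$, and using $x^*\ge\mathbf k$ and Lemma 2, we get
$$\Gamma_c\le\mathbb E_T\Big[\varepsilon_c+\sum_{i\in L_c}\nu_i^c\Big].\tag{9}$$
Thus $\mathcal R(T)\le2k(\mathcal N)/\eta+\mathcal E(T)$. This holds for both queues and any availability law. Together with $\mathcal R(T)\le m$, it gives the upper bounds in the last three rows of the table.

It also proves the theorem when $k(\mathcal N)\le M+1$. Assume from now on that $k(\mathcal N)>M+1$. Since $k(\mathcal N)\le m$, this implies $K\le m$.

Number the arms so that $a_1\le\dots\le a_N$. Let $j_1$ be the least index with $\sum_{i<j_1}k_i\ge M$. That sum is at most $M+1$. For $c<a_{j_1}$ we have $L_c\subseteq\{i<j_1\}$, so (9) gives
$$\int_0^{a_{j_1}}(\Gamma_c-\mathbb E_T\varepsilon_c)\,dc\le2(M+1).\tag{10}$$

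**Step 2: target rates.** Let $j\ge j_1$ be the least index with $\sum_{i\le j}k_i+\sum_{i>j}p_i\le m$. Set $\bar x_i=k_i$ for $i<j$ and $\bar x_i=p_i$ for $i>j$. Let $\bar x_j$ be the largest number in $[k_j,p_j]$ for which $\bar x(\mathcal N)\le m$. We claim that
$$\bar x(H_c)\ge x^*(H_c)\qquad\text{for }c\ge a_{j_1}.\tag{11}$$
If $c\ge a_j$, then $\bar x(H_c)=p(H_c)$. Otherwise $j>j_1$, and the minimality of $j$ gives $\bar x(\mathcal N)=m$. In that case $L_c\subseteq\{i<j\}$, so $\bar x(H_c)=m-k(L_c)$. Either way, (1) gives (11).

**Step 3: the buffer.** List the arms $i<j$ by increasing quota. Let $B$ be the shortest initial segment with $k(B)\ge M$, and let $F$ be the rest of the list. With $\kappa=\max_{i\in B}k_i>0$, every arm in $F$ has $k_i\ge\kappa$, so
$$k(B)\le M+1,\qquad\kappa|F|\le m.\tag{12}$$

Fix $c\ge a_{j_1}$ and a round $t$. Let $r_i^0=p_is_i^c$ for $i\in F$, and $r_i^0=\bar x_i$ otherwise. Define
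$$\zeta_c=\sum_{i\in F}(p_is_i^c-k_i),\qquad\beta_c=\frac{k(B\cap S_c)}{k(B)},$$
and let $\hat\zeta_c$ be $\zeta_c$ clipped to $[-K,K]$. Let $r$ agree with $r^0$ outside $B$, and put
$$r_i=k_i\big(1-\hat\zeta_c/k(B)\big)\qquad(i\in B).$$

We have $|\hat\zeta_c|/k(B)\le\sigma/2$ and $p_i\ge(1+\sigma)k_i$. Hence $\min\{r_i,p_i-r_i\}\ge\sigma k_i/2$ for $i\in B$, and these terms sum to at least $K$. Also $r(\mathcal N)\le m+(\zeta_c-K)^+$, so Lemma 4 applies. Since $r^0(S_c)=r(S_c)+\beta_c\hat\zeta_c$, it gives
$$r^0(S_c)\le f(S_c)+\beta_c\zeta_c+(|\zeta_c|-K)^++\xi.$$
By Lemma 3(ii) and Fact 2, $\mathbb E(|\zeta_c|-K)^+\le2\xi$. Therefore
$$\mathbb E_T[r^0(S_c)-d(S_c)]\le\mathbb E_T[\varepsilon_c+\beta_c\zeta_c]+3\xi.$$

We bound the left side from below by splitting the arms into four groups.

- The arms of $H_c$ are always in $S_c$, and $\mathbb Er_i^0=\bar x_i$. By (11), they contribute at least $\Gamma_c$ in total.
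- An arm of $L_c\cap F$ contributes $\mathbb E_T\mathbf 1[i\in S_c](\tilde d_i^c-d_i)$, which is nonnegative by Lemma 3(i).
- An arm $i>j$ in $L_c$ contributes $\mathbb E_T\mathbf 1[i\in S_c](Z_i-d_i)\ge0$.
- An arm of $L_c\cap(B\cup\{j\})$ has $r_i^0\ge k_i$. It contributes at least $-\mathbb E_T\nu_i^c$ by Lemma 2.

Consequently,
$$\Gamma_c\le\mathbb E_T\Big[\varepsilon_c+\sum_{i\in B\cup\{j\}}\nu_i^c+\beta_c\zeta_c\Big]+3\xi.\tag{13}$$

**Step 4: the correlation term.** Let $J_c=\sum_{i\in F}J_i^c$. By (7),
$$\mathbb E[\beta_c(t)\zeta_c(t)]=\mathbb E\big[\beta_c(t)(J_c(t+1)-J_c(t))\big].$$
Summation by parts gives
$$\sum_{t<T}\beta_c(t)\big(J_c(t+1)-J_c(t)\big)=\beta_c(0)\big(J_c(T)-J_c(0)\big)+\sum_{t<T}\big(\beta_c(t+1)-\beta_c(t)\big)\Psi_c(t),\tag{14}$$
where $\Psi_c(t)=J_c(T)-J_c(t+1)$. The first term on the right has mean zero, because $\beta_c(0)$ is deterministic. By independence and Lemma 3(ii), $\mathbb E\Psi_c(t)^2\le4|F|/\sigma^2$.

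Next,
$$|\beta_c(t+1)-\beta_c(t)|\le\nu^c(t):=\sum_{i\in B}\frac{k_i}{k(B)}\nu_i^c(t),$$
and Lemma 2 gives $\mathbb E_T\int\nu^c\,dc\le2\kappa$. Each $\nu_i^c(t)$ is supported on an interval of length at most $1$, and $\Psi_c$ has period $1$ in $c$. Hence $\int\nu^c\Psi_c^2\,dc\le\int_0^1\Psi_c^2\,dc$ on every sample path. The Cauchy–Schwarz inequality and (12) now yield
$$\int_{a_{j_1}}^\eta\mathbb E_T[\beta_c\zeta_c]\,dc\le\mathbb E_T\int\nu^c|\Psi_c|\,dc\le\sqrt{2\kappa\cdot\frac{4|F|}{\sigma^2}}\le\frac{\sqrt{8m}}\sigma.\tag{15}$$

**Step 5: summing up.** Combining (4), (10), (13), (15) and Lemma 2,
$$\eta\big(\mathcal R(T)-\mathcal E(T)\big)\le2(M+1)+2(M+2)+\frac{\sqrt{8m}}\sigma+\frac32\sqrt m\le\frac{60\sqrt{m\ln(e+\eta)}}\sigma.$$
Lemma 1 completes the dithered case.

**The generic case.** The random offsets were used only for the averages of $r_i^0$ and $(|\zeta_c|-K)^+$, and in Step 4. By Lemma 3(iii), those averages change by $o(1)$.

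In (14), the terms containing $J_c(0)$ and the summand $J_c(T)$ telescope to $\beta_c(T)J_c(T)-\beta_c(0)J_c(0)$, whose expectation is bounded uniformly in $c$ and $T$. The rest is bounded as in (15), with $-J_c(t+1)$ in place of $\Psi_c(t)$, using Lemma 3(iii). Bounded convergence in $c$ finishes the proof. ∎

### A.4 Proof of Theorem 4

All weights are $1$, so any values in $[0,\eta]$ can be realized. Fix $0<\delta\le\eta$ and $0<\rho\le1/2$. We use three kinds of arms.

- *Good arms* have value $\delta$ and quota $0$. Let $W(t)$ be the number awake.
- There are $m$ *fillers*, with value $\rho\delta$ and quota $0$. They are always awake.
- There are $n$ *quota arms*, with value $0$ and positive quotas. They are always awake.

Call a round a *mistake* if some awake, unpulled arm has $Y$ larger by at least $\rho\delta$ than some pulled arm. By (5) and Lemma 1, the expected number of mistakes is $o(T)$. We make three observations.

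**(O1)** Suppose a good arm or a filler is pulled in a round that is not a mistake. Then every quota arm with $Q_i\ge2\delta$ is pulled in that round.

**(O2)** Under queue (2), each quota arm has $D_i(t)>k_i-1$ in all but $o(T)$ rounds in expectation.

To see this, note that a pull leading to $D_i\le k_i-1$ is made at $D_i\le0$. It is a mistake, since some filler is then unpulled. Consider a maximal run of $l$ rounds with $D_i\le k_i-1$, and let $q$ be the number of pulls leading into its rounds. Comparing $D_i$ just before the run with $D_i$ in its last round gives $l<q/k_i$. For a run starting at time $0$, the bound is $l<2+q/k_i$. Summing over runs proves the claim.

**(O3)** Suppose some stationary policy always pulls $\min\{W,m\}$ good arms and meets every quota exactly. Let $\Lambda(t)$ be $\min\{W(t),m\}$ minus the number of good arms that the algorithm pulls. Then
$$\eta\,\mathcal R(T)\ge(1-\rho)\delta\,\mathbb E_T\Lambda-o(1).$$

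Indeed, let that policy use fillers in its spare slots. An action of size $m$ with $n_1$ good arms and $n_2$ quota arms has value $(1-\rho)\delta n_1+\rho\delta(m-n_2)$. By Theorem 1, the algorithm meets the quotas up to $o(1)$.

For (a)–(d), take $\rho=1/2$ and $\delta=\min\{\eta,1/10\}$, so that $\delta/\eta\ge1/(10(1+\eta))$.

**Parts (a) and (d).** Choose generic quotas in $[1/5,1/4]$.

For (a), take $2m$ good arms, each awake independently with probability $1/2$, and $n=\lceil\sqrt m/8\rceil$. Since $\Pr(W=m)\le\min\{1/2,1/\sqrt m\}$,
$$\Pr(W\le m-n)\ge\tfrac12-(n-\tfrac12)\Pr(W=m)\ge\tfrac14.$$
For (d), take $n=m$ and $m$ good arms that are all awake or all asleep, with probability $1/2$ each. In both instances the quotas can be met in the rounds with $W\le m-n$, so (O3) applies.

Call a round *crowded* if $W\ge m$. Rounds $t,\dots,t+9$ are all crowded with probability at least $2^{-10}$. Suppose that $D_i(t)>k_i-1$ and that quota arm $i$ is not pulled in the first nine of these rounds. Then $D_i(t+9)>10k_i-1\ge1$. By (O1) and $n\le m$, the arm is pulled in round $t+9$ unless that round is a mistake.

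By (O2), each quota arm is therefore pulled in crowded rounds at rate at least $2^{-10}/10-o(1)$. Each such pull adds $1$ to $\Lambda$. Now (O3) gives $\liminf\mathcal R(T)=\Omega(n/(1+\eta))$.

**Part (b).** Omit the fillers. Take $m$ good arms that never sleep, and $n=m$ generic quotas in $[1/5,1/4]$. Then $\eta\mathcal R(T)$ equals $\delta$ times the total rate at which the quota arms are pulled in excess of their quotas.

Under (3), a quota arm that is not pulled has $Q_i\ge1/5\ge2\delta$ in the next round. By (O1), it is then pulled unless that round is a mistake. Its rate is thus at least $1/2-o(1)$, and $\eta\mathcal R(T)\ge\delta m/4-o(1)$.

Under (2), we have $G_c\ge m$ for $c<\delta$, so (8) gives $\Gamma_c\le\mathbb E_T\varepsilon_c+o(1)$. For $c\ge\delta$ we have $\Gamma_c=0$. Hence $\limsup\mathcal R(T)\le0$.

**Part (c).** Take $\lfloor m/2\rfloor$ good arms that never sleep, and $n=m$ quotas equal to $1/2$. In odd rounds $D_i\in\frac12+\mathbb Z$. By (O2), all $m$ quota arms have $D_i\ge1/2$ in all but $o(T)$ odd rounds in expectation. By (O1), no good arm is pulled in such a round unless it is a mistake. Hence $\mathbb E_T\Lambda\ge\lfloor m/2\rfloor/2-o(1)$, and (O3) applies.

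**The constant.** Take $\delta=\eta$ and $W=\lfloor m^{2/3}\rfloor$ good arms that never sleep. Choose $n\ge m$ generic quotas with $2\eta<k_i\le(m-W)/n$.

Let $P(t)$ count the quota arms for which the fractional part of $tk_i-U_i$ lies in $(2\eta,k_i)$. If such an arm has $D_i>k_i-1$, then $D_i>2\eta$. By (O1) and (O2),
$$\Lambda\ge\min\{W,(P-m+W)^+\}$$
in all but $o(T)$ rounds in expectation.

By dithering or by Weyl's equidistribution theorem, the time-averaged law of $P$ tends to that of a sum of independent $\mathrm{Bernoulli}(k_i-2\eta)$ variables. Let $\eta,\rho\to0$ and $k_i\to(m-W)/n$, and then let $n\to\infty$. Write $X$ for a centered $\mathrm{Poisson}(m-W)$ variable. By (O3), the supremum of the long-run regret is at least
$$\mathbb E\min\{W,X^+\}\ge\mathbb EX^+-\mathbb EX^2/W=(1-o(1))\sqrt{m/2\pi}.$$
Theorem 2 gives the matching upper bound. ∎

### A.5 Proof of Lemmas

**Proof of Lemma 1.** Huang et al. [2020] state a bound of this order. Their estimate of the term $B_4$ evaluates the confidence radii at the oracle's pull counts rather than the algorithm's, so we give a separate proof.

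Rounds with $|Z(t)|\le m$ contribute nothing. In any other round, let $A'$ be a set of size $m$ attaining the maximum in (5). Let $\tau$ be the $m$-th largest sampled score among the awake arms. The round contributes
$$\sum_{i\in A\setminus A'}(\tau-Y_i/\eta)+\sum_{i\in A'\setminus A}(Y_i/\eta-\tau)\tag{16}$$
to $T\mathcal E(T)$.

The first sum is at most $\sum_{i\in A}(\theta_i-u_i)^+$. By Hoeffding's inequality, with probability at least $1-1/T$, the first $n$ rewards of arm $i$ sum to at most $nu_i+\sqrt{n\ln T}$ for every $n<T$. Recall that
$$\Pr\big(\mathrm{Beta}(S+1,n-S+1)>y\big)=\Pr\big(\mathrm{Bin}(n+1,y)\le S\big).$$
So after $n$ such rewards, a sample exceeds $u_i+2\sqrt{\ln T/(n+1)}$ with probability at most $T^{-2}$. Summed over rounds, the first sum has expectation at most $2N+4\sqrt{mNT\ln T}$. It is also at most $mT$, so it is $O(\sqrt{mNT\ln T})$.

For the second sum, arms with $w_i=0$ contribute at most $0$. For any other awake arm, let $\tau_i$ be the $m$-th largest sampled score among the remaining awake arms, and put $z_i=(\tau_i-Q_i/\eta)/w_i$. This does not depend on $\theta_i$. If $i\notin A$, then $\tau=\tau_i$ and $z_i\ge0$. For any $\Delta_0>0$, the term of arm $i$ is then at most
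$$\Delta_0+\int_{\Delta_0<\Delta<u_i}\mathbf 1[z_i<u_i-\Delta]\,d\Delta.$$

Condition on the history, $Z(t)$ and the other samples, and suppose $z_i<u_i-\Delta$. Then arm $i$ is pulled with probability at least $\pi_{h_i(t)}$, in the notation of Fact 3. Hence
$$\Pr(i\notin A)\le(1/\pi_{h_i(t)}-1)\Pr(i\in A).$$
Each value of $h_i(t)$ occurs at no more than one pull. The expected number of rounds in which $i$ is awake and unpulled with $z_i<u_i-\Delta$ is therefore at most
$$\sum_{n<T}\mathbb E[1/\pi_n-1]=O(\ln T/\Delta^2).$$
The second sum in (16) thus totals at most $mT\Delta_0+O(N\ln T/\Delta_0)$ in expectation. Take $\Delta_0=\sqrt{N\ln T/(mT)}$. ∎

**Proof of Lemma 2.** The queue starts at $0$, stays nonnegative, and rises by at most $k_i$ per round. Its total variation up to time $T$ is therefore at most $2k_iT$. This proves the first claim.

For $c\ge a_i$,
$$(Y_i(t+1)-c)^+-(Y_i(t)-c)^+\le\mathbf 1[i\in S_c(t)](k_i-d_i(t))+\nu_i^c(t).$$
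Equality holds when $c$ is not crossed. At an upward crossing the left side is at most $1$ and the right side equals $1$. At a downward crossing the left side is negative and the right side is nonnegative. Sum over $t$ and use $Y_i(0)\le c$. ∎

**Proof of Lemma 3.** If $k_i=p_i$, then $\tilde d_i^c=Z_i$, and (i) and (ii) are immediate. Assume $k_i<p_i$, and drop the indices $i$ and $c$.

(i) Since $c\ge a$ and $h$ is an integer, $Y(t)>c$ is equivalent to $h(t)<n(t)$. Let $\Phi(t)=(g(t)-h(t))^+$. Then $\Phi(0)=0$, so it suffices to show
$$\Phi(t+1)-\Phi(t)\le\mathbf 1[h(t)<n(t)]\,(\tilde d(t)-d(t)).$$
There are three cases.

- If $h\ge n$, then (6) gives $g(t+1)\le n(t)\le h(t+1)$. So $\Phi(t+1)=0$.
- If $h<n$ and $g>h$, then $g-h\ge1$. So $\Phi$ changes by exactly $\tilde d-d$.
- If $g\le h<n$, then $\tilde d=Z\ge d$. So $\Phi(t+1)\le\tilde d-d$.

(ii) Suppose $k\le(1-\sigma)p$, which holds for some $\sigma>0$. At $\lambda=2\sigma$,
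$$\ln\mathbb Ee^{\lambda(k-Z)}\le\lambda k-p(1-e^{-\lambda})\le p\lambda(\lambda/2-\sigma)=0.$$
The maximal inequality for nonnegative supermartingales gives $\Pr(V-k>y)\le e^{-2\sigma y}$. Hence $\mathbb EV<\infty$ and $\operatorname{Var}V\le1/(2\sigma^2)$.

Put $v=b(t)-V(t)-c$. In the dithered case, $\lceil v\rceil-v$ is uniform on $[0,1)$ and independent of $V(t)$. Thus $\mathbb Eg(t)=a+tk-c-\mathbb EV$, and (6) gives $\mathbb E\tilde d=k$. Moreover,
$$J=\big(\lceil v\rceil-v-\tfrac12\big)-(V-\mathbb EV)$$
has mean $0$ and variance at most $\frac1{12}+\frac1{2\sigma^2}\le\sigma^{-2}$.

(iii) The law of $(V(t),Z(t))$ does not depend on $t$, and the shadow of an arm with zero quota does not depend on its offset. Given the offsets, each expectation in question is therefore a fixed bounded function of the phase vector $(tk_i-U_i\bmod1)_{i:k_i>0}$.

By dominated convergence, this function is continuous unless some coordinate is an atom of the law of $V_i+c-a_i\bmod1$. These exceptional points lie in countably many hyperplanes, so the function is Riemann integrable. In the generic case, Weyl's theorem shows that its time average converges to its integral over the torus. That integral is its value in the dithered case. ∎

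**Proof of Lemma 4.** Put $v=r(S)-z$ and $\mu=p(S)$. Then $v\le\min\{m,\mu\}$, and
$$(m-v)+(\mu-v)\ge\sum_{i\notin S}r_i+\sum_{i\in S}(p_i-r_i)\ge K.$$
By Fact 1, $f(S)\ge\min\{m,\mu\}-\phi(\mu)$.

If $|\mu-m|\le K/2$, the displayed inequality gives $\min\{m,\mu\}-v\ge K/4\ge\phi(\mu)$. Hence $v\le f(S)$.

Otherwise, Facts 1 and 2 give $\phi(\mu)\le\max\{\phi(m-K/2),\phi(m+K/2)\}\le\xi$. Hence $v\le f(S)+\xi$. ∎
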